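# A SHORT PROOF OF THE CONVERGENCE OF NEAREST NEIGHBOR SELECTIVE CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

The $(k,k')$-rule outputs a label when at least $k'$ of the $k$ training points closest to the query carry it, and abstains otherwise. Kumar and Dasgupta proved its almost sure consistency, for countably many labels, in metric measure spaces with the Lebesgue differentiation property. We give a short proof in which the vote for each label is bounded on both sides using two binomial counts, so that one Chernoff bound suffices. The same comparison recovers their finite-sample bounds for this rule.

## 1. Introduction

When a wrong answer is expensive, a classifier should be able to withhold its answer. For a nearest neighbor classifier, the natural time to do so is when the neighbors disagree too much. This note gives a simpler proof that the resulting rule learns both what to predict and when to abstain.

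Let $(\mathcal X,\rho)$ be a separable metric space and $\mathcal Y$ a countable set of labels. Data are drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, with marginal $\mu$ on $\mathcal X$ and conditional probabilities $\eta_j(x)=P(Y=j\mid X=x)$. Let $\ell(x)$ be the first label, in a fixed order, that maximizes $\eta_j(x)$. Throughout, $\tau\in(\frac12,1]$ is the rejection threshold and "?" denotes abstention. The target classifier is

$$g^*_\tau(x)=\begin{cases}\ell(x)&\text{if }\eta_{\ell(x)}(x)\ge\tau,\\ ?&\text{otherwise.}\end{cases}\tag{1}$$

We write $g_n$ for the classifier that Algorithm 1 builds from $n$ training points.

> **Given:** $n$ labeled points, an integer $1\le k\le n$, and $k'=\lceil\tau k\rceil$.
>
> **At a query $x$:**
> 1. Rank the points by distance from $x$, breaking ties at random.
> 2. If some label occurs at least $k'$ times among the first $k$ points, output it.
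> 3. Otherwise output ?.
>
> Algorithm 1: The selective $(k,k')$-rule

Kumar and Dasgupta [15] compare a classifier $g$ with $g^*_\tau$ through three risk functionals:

$$\begin{aligned}
\textbf{(error rate)}\quad&\mathcal R_e(g)=\mu\{x: g(x)\notin\{?,\ell(x)\}\},\\
\textbf{(type 1 abstention rate)}\quad&\mathcal R^1_a(g)=\mu\{x:\eta_{\ell(x)}(x)\ge\tau,\ g(x)={?}\},\\
\textbf{(type 2 abstention rate)}\quad&\mathcal R^2_a(g)=\mu\{x:\eta_{\ell(x)}(x)<\tau,\ g(x)\ne{?}\}.
\end{aligned}$$

Their main result [15, Theorems 3.2 and 3.3] is that all three tend to zero almost surely for $g=g_n$. The contributions of this note are as follows.

I. *A short proof of universal consistency.* We prove both of those theorems at once (Theorem 3.2). Distance ties, atoms and infinitely many labels are allowed. The only concentration inequality needed is the Chernoff bound for a binomial variable, which we derive where it is used.

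II. *The threshold set.* The proof in [15] takes the set $\{x:\eta_{\ell(x)}(x)=\tau\}$ to be null. We show that this hypothesis cannot be dropped for $\mathcal R^1_a$, and that the other two functionals do not need it.

III. *Finite-sample bounds.* Our two lemmas also give [15, Theorems 4.1 and 4.2], with the mass parameter lowered from $ck/n$ to $k/n$ (Theorem 4.1). The consistency proof does not use these bounds.

We do not revisit the adaptive rule, the margin rates or the lower bound of [15].

### 1.1. Background and Related Work

**1.1.0.1. Selective classification.** The rule (1) is due to Chow [6]. Hellman [13] analyzed the $(k,k')$-rule for two labels under continuity assumptions. Herbei and Wegkamp [14] studied rules that threshold an estimate of $\eta$, which is also how we view Algorithm 1.

The only earlier proof we know in the present generality is that of [15]. It starts from two uniform deviation theorems, one for the masses of balls [4] and one for empirical conditional probabilities [1]. It derives finite-sample bounds in terms of three families of interior sets, and then shows that these sets exhaust the relevant regions. A further argument removes the assumption of finite VC dimension. Our consistency proof uses neither deviation theorem and no interior sets.

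**1.1.0.2. Nearest neighbor classification.** For two labels and no rejection, the simplest proof we know under the same conditions on the space and on $k$ is that of Chaudhuri and Dasgupta [5, Theorem 2]; see also Cérou and Guyader [3]. It works in the random ball that reaches to the $(k+1)$st neighbor. It identifies the law of the sample given that neighbor, applies Hoeffding's inequality under that law, controls the random radius by a second tail bound, and passes to the limit through an effective boundary. Our proof uses a nonrandom neighborhood and replaces these four steps with a counting inequality and one unconditional tail bound.

Several of our ingredients come from earlier work.

- Comparing the $k$ nearest neighbors with the sample points in a ball of mass $k/n$ is a device from the Euclidean proofs of strong consistency [8, 9], [10, Theorem 11.1]. There it is combined with a covering argument and a concentration inequality for the integrated error. Kumari and Pestov [16] extend that method to spaces of sigma-finite Nagata dimension without ties. Neighborhoods of fixed mass also appear in recent work on mean squared consistency [12].
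- Splitting a sphere with tie-breaking marks, and the averaging in Lemma A.1, follow [5]. So does the use of Markov's inequality in Appendix B.
- Proving almost sure convergence at each query and then integrating is Glick's argument [11], which Devroye [7] applied to nearest neighbor estimates in $\mathbb R^d$.
- Infinitely many labels are handled by Scheffé's argument [18].

What we add is a two-sided form of the first device (Lemma A.2), and the observation that it supplies all the probability estimates the consistency theorem needs.

## 2. Preliminaries

We take the $\eta_j$ to be Borel measurable, with $\sum_j\eta_j(x)=1$ for every $x$. For a set of labels $J$ and a Borel set $S$ with $\mu(S)>0$, put

$$\eta_J=\sum_{j\in J}\eta_j,\qquad \eta_J(S)=\frac1{\mu(S)}\int_S\eta_J\,d\mu .$$

A subscript $j$ stands for $\{j\}$, and $J^c=\mathcal Y\setminus J$.

Let $B(x,s)$ and $B^\circ(x,s)$ be the closed and open balls of radius $s\ge0$. A condition on $\eta_J(B(x,s))$ is imposed only at radii where the ball has positive mass. Note that $\eta_J(B(x,0))=\eta_J(x)$ whenever the left side is defined.

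Let $r_p(x)=\inf\{s\ge0:\mu(B(x,s))\ge p\}$. For $0<p<1$, continuity of measure gives

$$\mu(B^\circ(x,r_p(x)))\le p\le\mu(B(x,r_p(x))).\tag{2}$$

The support $\operatorname{supp}(\mu)$ consists of the points $x$ with $\mu(B(x,s))>0$ for all $s>0$. At such points $r_p(x)\to0$ as $p\to0$. The support has full measure, since by separability its complement is covered by countably many null balls.

### 2.1. Empirical estimates and ties

To break ties, give each training point $(X_i,Y_i)$ an independent mark $U_i$, uniform on $[0,1]$. At a query $x$, rank the points by the lexicographic order of the pairs $(\rho(x,X_i),U_i)$. Let $\hat\eta_J(x)$ be the fraction of the first $k$ points whose label lies in $J$. Then

$$g_n(x)=j\iff\hat\eta_j(x)\ge\tau .$$

At most one label qualifies, because $\tau>\frac12$. By separability, $g_n(x)$ is jointly measurable in $x$ and the marked sample.

The consistency proof depends only on this measurability and on the law of the votes for each fixed $x$ and $n$. It therefore also covers marks that are redrawn for each $n$. It covers ties broken by index as well, since sorting the sample by its marks does not change its law.

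## 3. Universal consistency of the selective $(k,k')$-nearest neighbor rule

We first state the theorem and then compare its hypotheses with those of [15].

### 3.1. Consistency under the Lebesgue differentiation condition

**DEFINITION 3.1.** The space $(\mathcal X,\rho,\mu)$ satisfies the *Lebesgue differentiation condition* if every bounded measurable $f$ obeys

$$\lim_{s\downarrow0}\frac1{\mu(B(x,s))}\int_{B(x,s)}f\,d\mu=f(x)\qquad\text{for $\mu$-almost every }x.$$

Write $\mathcal B_\tau=\{x:\eta_{\ell(x)}(x)=\tau\}$ for the threshold set.

**THEOREM 3.2 (Universal consistency).** *Let $(\mathcal X,\rho,\mu)$ satisfy the Lebesgue differentiation condition, and let $\frac12<\tau\le1$. Run Algorithm 1 with $k=k_n$, where $k_n/n\to0$ and $k_n/\log n\to\infty$. Then, almost surely,*

$$\mathcal R_e(g_n)\to0,\qquad\mathcal R^2_a(g_n)\to0,\qquad\limsup_n\mathcal R^1_a(g_n)\le\mu(\mathcal B_\tau).$$

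*In particular, if $\mu(\mathcal B_\tau)=0$, then $\mathcal R_e(g_n)+\mathcal R^1_a(g_n)+\mathcal R^2_a(g_n)\to0$ almost surely.*

*Proof Outline:* Fix a query and a nonrandom neighborhood of it with mass exactly $k/n$. Suppose the neighborhood contains $N$ training points with label $j$ and $N'$ with other labels. Then the number of votes for $j$ lies between $N$ and $k-N'$. These two quantities have the same mean, and $N$ and $N'$ are binomial. This gives $\hat\eta_j(x)\to\eta_j(x)$ almost surely, and we integrate over $x$. The full proof is in Appendix A.

### 3.2. The hypotheses

Theorem 3.2 assumes nothing about VC dimension, so it covers both consistency theorems for this rule in [15]. They assume $k_n/\log(n/\delta_n)\to\infty$ for a summable sequence $\delta_n\le1$, which implies $k_n/\log n\to\infty$.

Two hypotheses are used in [15] without appearing in the displayed statements. The differentiation condition is announced in the introduction and Section 3.1 of that paper. The equality $\mu(\mathcal B_\tau)=0$ is asserted at the start of its Appendix C.

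The second hypothesis does not follow from the others, and without it the sum of the risks need not vanish. Take $\mu$ uniform on $[0,1]$, two labels, and $\eta_1\equiv\tau$ with $\tau<1$. At every query, the number $V$ of votes for label 1 is $\operatorname{Bin}(k_n,\tau)$. By the central limit theorem,

$$\mathbb E\,\mathcal R_a^1(g_n)=\Pr[(1-\tau)k_n<V<\tau k_n]\to\tfrac12 .$$

By bounded convergence, $\mathcal R^1_a(g_n)$ cannot tend to zero almost surely.

## 4. Finite-sample bounds on the risk functionals

This section needs neither the differentiation condition nor any assumption on $\mathcal B_\tau$. Put $\mathcal X_\tau=\{x:\eta_{\ell(x)}(x)\ge\tau\}$. The effective interiors of [15] are

$$\begin{aligned}
\mathcal X^+_{p,\Delta}&=\{x\in\operatorname{supp}(\mu):\eta_{\ell(x)}(B(x,s))\ge\tau+\Delta\ \text{ for all }s\le r_p(x)\},\\
\mathcal X^\circ_{p,\Delta}&=\{x\in\operatorname{supp}(\mu):\eta_j(B(x,s))<\tau-2\Delta\ \text{ for all }j\ne\ell(x),\ s\le r_p(x)\},\\
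\mathcal X^?_{p,\Delta}&=\{x\in\operatorname{supp}(\mu):\eta_j(B(x,s))<\tau-2\Delta\ \text{ for all }j\in\mathcal Y,\ s\le r_p(x)\}.
\end{aligned}$$

**THEOREM 4.1.** *Let $1\le k<n$, $k/n\le p\le1$, $0<\delta<1$, $d_0\ge1$ and $c_1\ge21$, and put*

$$\Delta=c_1\sqrt{\frac{d_0\log n+\log(1/\delta)}k}.$$

*Consider the inequalities*

1. $\mathcal R_e(g_n)\le\gamma+\mu(\mathcal X\setminus\mathcal X^\circ_{p,\Delta})$,
2. $\mathcal R^1_a(g_n)\le\gamma+\mu(\mathcal X_\tau\setminus\mathcal X^+_{p,\Delta})$,
3. $\mathcal R^2_a(g_n)\le\gamma+\mu((\mathcal X\setminus\mathcal X_\tau)\setminus\mathcal X^?_{p,\Delta})$.

*All three hold together with probability at least $1-\delta$ in each of the following cases:*

(a) *$\gamma=\delta$ and $d_0=1$, with no assumption on the balls;*

(b) *$\gamma=0$, and the closed balls have VC dimension at most $d_0$.*

Taking $p=ck/n$ with $c>1$ gives Theorems 4.2 and 4.1 of [15], respectively. The interiors shrink as $p$ grows, so $p=k/n$ is the strongest choice.

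**List of Appendices.**

- Appendix A contains the entire proof of Theorem 3.2.
- Appendix B derives Theorem 4.1 from the two lemmas of Appendix A. Case (b) also uses the classical Vapnik–Chervonenkis inequality.

## APPENDIX A: UNIVERSAL CONSISTENCY

### A.1. Deviation bounds at one query

Fix $x\in\mathcal X$ and $1\le k<n$. Put $r=r_{k/n}(x)$, $B=B(x,r)$ and $B^\circ=B^\circ(x,r)$. By (2), there is a least $\theta\in[0,1]$ with

$$\theta\mu(B)+(1-\theta)\mu(B^\circ)=k/n.\tag{3}$$

Call training point $i$ *near* if $(\rho(x,X_i),U_i)\le(r,\theta)$ in lexicographic order. Let $N_J$ be the number of near points with label in $J$. Since $r$ and $\theta$ are not random, $N_J$ is binomial. Its mean is $kq_J$, where

$$q_J=q_J(x)=\frac nk\left(\theta\int_B\eta_J\,d\mu+(1-\theta)\int_{B^\circ}\eta_J\,d\mu\right).$$

By (3), $q$ is a probability distribution on $\mathcal Y$.

**LEMMA A.1.** *If $a\le\eta_j(B(x,s))\le b$ for all $s\le r$, then $a\le q_j\le b$.*

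PROOF. The inequalities $a\mu(C)\le\int_C\eta_j\,d\mu\le b\mu(C)$ hold for every $C=B(x,s)$ with $s\le r$, including $C=B$. They also hold for $B^\circ$, which is empty or an increasing union of such balls. Average the inequalities for $B$ and $B^\circ$ with weights $\theta$ and $1-\theta$, and use (3). □

**LEMMA A.2.** *For every $J\subseteq\mathcal Y$, the vote $k\hat\eta_J(x)$ lies between $N_J$ and $k-N_{J^c}$. Consequently,*

$$k\,|\hat\eta_J(x)-q_J|\le\max\{|N_J-\mathbb EN_J|,\ |N_{J^c}-\mathbb EN_{J^c}|\},\tag{4}$$

*and for every $\epsilon>0$,*

$$\Pr\big[|\hat\eta_J(x)-q_J|\ge\epsilon\big]\le4e^{-k\epsilon^2/4}.\tag{5}$$

PROOF. The near points and the $k$ nearest neighbors are initial segments of the same ranking, so one set contains the other. If every near point is among the $k$ nearest, then

$$N_J\le k\hat\eta_J(x)\qquad\text{and}\qquad N_{J^c}\le k-k\hat\eta_J(x).$$

Otherwise both inequalities are reversed. This proves the first claim. Both $N_J$ and $k-N_{J^c}$ have mean $kq_J$, which gives (4).

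For (5) we may assume $\epsilon\le1$. A binomial variable $N$ with mean $m\le k$ satisfies

$$\mathbb Ee^{t(N-m)}\le e^{m(e^t-1-t)}\le e^{kt^2}\qquad(|t|\le1).$$

Markov's inequality with $t=\pm\epsilon/2$ gives $\Pr[|N-m|\ge k\epsilon]\le2e^{-k\epsilon^2/4}$. Apply this to the two counts in (4). □

### A.2. Proof of Theorem 3.2

Since $\mathcal Y$ is countable, $\mu$-almost every $x$ lies in the support and satisfies $\eta_j(B(x,s))\to\eta_j(x)$ as $s\downarrow0$ for all $j$. Fix such an $x$, take $k=k_n$, and let $n\to\infty$.

We have $r_{k_n/n}(x)\to0$, so Lemma A.1 gives $q_j\to\eta_j(x)$. Because $k_n/\log n\to\infty$, the bound (5) is summable in $n$ for every $\epsilon>0$. By Borel–Cantelli, almost surely $\hat\eta_j(x)\to\eta_j(x)$ for all $j$. Both vectors sum to one, so on this event

$$\sup_j|\hat\eta_j(x)-\eta_j(x)|\le\sum_j\big(\eta_j(x)-\hat\eta_j(x)\big)_+\longrightarrow0.\tag{6}$$

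The limit follows by dominated convergence, as the $j$th term is at most $\eta_j(x)$.

Every label $j\ne\ell(x)$ has $\eta_j(x)\le\frac12<\tau$. By (6), for all large $n$ none of these labels is output. Also by (6), for all large $n$ the label $\ell(x)$ is output if $\eta_{\ell(x)}(x)>\tau$, and is not output if $\eta_{\ell(x)}(x)<\tau$. Thus, almost surely, $x$ lies in only finitely many of the sets

$$E_n=\{z:g_n(z)\notin\{?,\ell(z)\}\}\ \cup\ \{z\notin\mathcal B_\tau:g_n(z)\ne g^*_\tau(z)\}.$$

By Fubini's theorem, almost surely $\mathbf 1_{E_n}\to0$ at $\mu$-almost every point. Bounded convergence then gives $\mu(E_n)\to0$. Finally,

$$\mathcal R_e(g_n)\le\mu(E_n),\qquad\mathcal R^2_a(g_n)\le\mu(E_n),\qquad\mathcal R^1_a(g_n)\le\mu(E_n)+\mu(\mathcal B_\tau).\qquad\square$$

## APPENDIX B: FINITE-SAMPLE BOUNDS

Call a query $x$ *accurate* if $|\hat\eta_j(x)-q_j(x)|\le\Delta$ for every label $j$. This condition is jointly measurable in $x$ and the sample. Indeed, $r_{k/n}$ is 1-Lipschitz, so $\theta$ and $q_j$ are measurable functions of $x$.

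Since $r_{k/n}(x)\le r_p(x)$, Lemma A.1 gives the following at every accurate $x$.

- If $x\in\mathcal X^\circ_{p,\Delta}$, then $\hat\eta_j(x)\le\tau-\Delta$ for all $j\ne\ell(x)$, so $g_n(x)\in\{?,\ell(x)\}$.
- If $x\in\mathcal X^+_{p,\Delta}$, then $\hat\eta_{\ell(x)}(x)\ge\tau$, so $g_n(x)=\ell(x)$.
- If $x\in\mathcal X^?_{p,\Delta}$, then $\hat\eta_j(x)\le\tau-\Delta$ for all $j$, so $g_n(x)={?}$.

It remains to show that, with probability at least $1-\delta$, the inaccurate queries have mass at most $\gamma$. We may assume $\Delta<1$, since otherwise every query is accurate.

### B.1. Proof of Theorem 4.1(a)

Fix $x$. Partition $\mathcal Y$ into finitely many blocks, each of which is a singleton or has $q$-mass at most $\Delta/2$, using the smallest possible number $M$ of blocks. If $M\ge2$, the two lightest blocks have total mass at most $2/M$. That mass exceeds $\Delta/2$, since otherwise they could be merged. Hence $M\le4/\Delta$, which also holds when $M=1$.

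Suppose $|\hat\eta_J(x)-q_J|<\Delta/2$ for every block $J$. Then $x$ is accurate, because a label $j$ in a block of mass at most $\Delta/2$ has both $q_j$ and $\hat\eta_j(x)$ in $[0,\Delta]$. Our choice of $\Delta$ gives $16/\Delta\le n$ and $k\Delta^2/16\ge2\log(n/\delta)$. By (5) and a union bound,

$$\Pr[x\text{ is inaccurate}]\le\frac{16}\Delta\,e^{-k\Delta^2/16}\le n(\delta/n)^2\le\delta^2 .$$

The expected mass of the inaccurate queries is therefore at most $\delta^2$. By Markov's inequality, this mass exceeds $\delta$ with probability at most $\delta$. □

### B.2. Proof of Theorem 4.1(b)

We use two classical results, with the usual measurability conventions for uniform bounds. For a class of sets, let $S(t)$ be the largest number of subsets that it cuts out of $t$ points.

- *Sauer's lemma* [17]. If the class has VC dimension at most $d_0$, then $S(t)\le(t+1)^{d_0}$.
- *The Vapnik–Chervonenkis relative deviation inequality* (see [2, Theorem 5.1], applied with $\delta/2$ in each direction). Put $L=\log(8S(2n)/\delta)$ and draw $n$ i.i.d. points. With probability at least $1-\delta$, every set in the class satisfies
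$$|N-m|\le2\sqrt{L\max(N,m)},\tag{7}$$
where $N$ is the number of sample points in the set and $m=\mathbb EN$.

Apply (7) to the points $(X_i,U_i,Y_i)$ and the sets

$$\{(z,u,y):(\rho(x,z),u)\le(r,\theta),\ y\in J\}.$$

Here $x$, $r$ and $\theta$ are arbitrary, and $J$ is a singleton or the complement of one.

On $t$ points, such a set is determined by the subsets cut out by four conditions: $z\in B(x,r)$, $z\in B^\circ(x,r)$, $u\le\theta$ and $y\in J$. On finitely many points, an open ball is empty or agrees with a closed ball. The four conditions therefore allow at most $(t+1)^{d_0}$, $2(t+1)^{d_0}$, $t+1$ and $2(t+1)$ subsets, respectively. So $S(t)\le4(t+1)^{2d_0+2}$.

Since $n\ge2$, we have $2n+1\le n^3$ and $32\le n^5$. Hence

$$L\le(6d_0+11)\log n+\log(1/\delta)\le17\big(d_0\log n+\log(1/\delta)\big).$$

It follows that $5\sqrt{L/k}\le\Delta<1$, and in particular $L\le k$.

Assume (7), and consider any set in the class with $m\le k$. Its deviation $D=|N-m|$ satisfies

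$$D^2\le4L(k+D)\le4Lk+4D\sqrt{Lk}.$$

Thus $D\le(2+2\sqrt2)\sqrt{Lk}\le k\Delta$. This applies to the counts $N_j$ and $N_{\{j\}^c}$ for every query $x$ and every label $j$. By (4), every query is accurate. □
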